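\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mdframed}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}{Open Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\Div}{Div}
\DeclareMathOperator{\val}{val}
\newcommand{\bn}{\mathbf{n}}

\begin{document}

\title{Optimal sets of questions for Twenty Questions,\\ up to a linear factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A set of $d$-ary questions about $n$ objects is \emph{optimal} if, for every distribution of the secret object, some strategy using only these questions matches the Huffman code. For $d=2$, Filmus and Mehalel expressed the minimum size of an optimal set, up to a factor $2^{o(n)}$, through an infinite-dimensional optimization problem. For fixed $d>2$ they found it, to the same accuracy, along a sparse sequence of values of $n$.

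For every fixed $d\ge2$ and all $n$, we determine the minimum size up to a factor $O(n)$. If the set is drawn at random and has to serve each distribution only with probability $1/2$, we determine its minimum size up to a constant factor. For $d=2$ the answer has a closed form. It includes a polynomial correction, which has order $1$ when $n=5\cdot2^k$ and order $\sqrt n$ when $n=2^k$.
\end{abstract}

\section{Introduction}

Bob draws a secret element of an $n$-element set $X_n$ from a distribution known to Alice. She identifies it by asking questions with $d$ possible answers, and wants to ask as few as possible on average. This is the distributional Twenty Questions game, and its optimal strategies are given by $d$-ary Huffman codes~\cite{Huffman}. A set of questions is \emph{optimal} if every distribution has an optimal strategy that uses only questions from the set. Let $q^{(d)}(n)$ be the minimum size of an optimal set, and let $q(n)=q^{(2)}(n)$.

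Dagan, Filmus, Gabizon and Moran~\cite{DFGM} proved that $q(n)\le1.25^{n+o(n)}$, with a matching lower bound for $n=5\cdot2^k$. Filmus and Mehalel~\cite{FM} proved that
\begin{equation}\label{eq:FM}
 q(n)=2^{-G(\beta)n\pm o(n)}\qquad\text{for }n=\beta\cdot2^k,\ \beta\in[1,2),
\end{equation}
where $G(\beta)$ is the value of a min-max problem in infinitely many variables. They also showed that $q^{(d)}(n)\le(1+(d-1)/d^{d/(d-1)})^{n+o(n)}$, which for fixed $d$ is tight infinitely often, and they asked for a $d$-ary version of~\eqref{eq:FM}. All of these results leave a sub-exponential factor undetermined.

\begin{mdframed}
How many questions are needed, once we look past the exponential rate?
\end{mdframed}

We answer this up to a factor $O(n)$, for every fixed $d$. For a randomized relaxation we answer it up to a constant factor. Let $\tilde q^{(d)}(n)$ be the least $M$ for which there is a random set of at most $M$ questions that, for each distribution on $X_n$, supports an optimal strategy with probability at least $1/2$. Clearly $\tilde q^{(d)}(n)\le q^{(d)}(n)$.

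Write $n=\beta d^k$ with $\beta\in[1,d)$. Let $\gamma=1-1/d$, and let $h$ be the binary entropy function in nats. Call the numbers $d^j/\beta$, $j\in\mathbb Z$, \emph{breakpoints}. For $x\in(0,1)$, let $y$ be the least breakpoint with $y\ge x$, and define $a,b\ge0$ by $a+b=x$ and $a+db=y$. Put
\[
 I_\beta(x)=\min_{\substack{\alpha,\alpha'\in[0,1]\\ a\alpha+db\alpha'=\gamma y}}
 \bigl[h(a\alpha+b\alpha')-ah(\alpha)-bh(\alpha')\bigr],
 \qquad E_d(\beta)=\max_{0<x<1}I_\beta(x).
\]
Finally, let $m(N)$ be the distance from $N$ to the nearest power of $d$, and put
\[
 \Lambda_d(n)=\sum_{N=1}^{n-1}(1+m(N))^{d/2-1}\,e^{nI_\beta(N/n)} .
\]

\begin{theorem}\label{thm:main}
For every fixed $d\ge2$ there are constants $c,C>0$ such that for all $n\ge2$,
\[
 c\,\Lambda_d(n)\le\tilde q^{(d)}(n)\le C\Lambda_d(n)
 \qquad\text{and}\qquad
 c\,\Lambda_d(n)\le q^{(d)}(n)\le Cn\,\Lambda_d(n).
\]
In particular, $q^{(d)}(n)=e^{nE_d(\beta)+O(\log n)}$ uniformly in $\beta$. Furthermore, $E_d$ is continuous, and $e^{E_d(\beta)}<1+(d-1)/d^{d/(d-1)}$ for all but one $\beta\in[1,d)$.
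\end{theorem}

The last two sentences answer Open Question~4 of~\cite{FM}. For Yes/No questions we can evaluate the sum. Let $\beta_0=1+1/\sqrt2$, and define the base $B(\beta)$ and the correction $F(n)$ as follows, with $1/0=\infty$:
\[
\begin{array}{lll}
 B(\beta)=e^{h(1/(4\beta))}\,2^{-1/(2\beta)},
 &F(n)=\min\Bigl\{\sqrt n,\ \dfrac1{(\beta-1)(\beta_0-\beta)}\Bigr\}
 &\text{if }1\le\beta\le\beta_0,\\[3ex]
 B(\beta)=\dfrac{4\beta-4}{2\beta-1}\Bigl(\dfrac{\sqrt{2\beta-1}}{2\beta-2}\Bigr)^{1/\beta},
 &F(n)=\sqrt n
 &\text{if }\beta_0<\beta<2.
\end{array}
\]

\begin{theorem}\label{thm:binary}
For all $n=\beta\cdot2^k\ge2$ we have $\Lambda_2(n)=\Theta(F(n)B(\beta)^n)$, with absolute constants. Consequently, for all $n\ge2$,
\[
 \Omega\bigl(\sqrt n\,(\sqrt5-1)^n\bigr)\le q(n)\le O(n\cdot1.25^n).
\]
\end{theorem}

For example, $\tilde q^{(2)}(n)$ is $\Theta(1.25^n)$ when $n=5\cdot2^k$, and $\Theta(\sqrt n\,(4/3)^{3n/4})$ when $n=2^k$.

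\paragraph{Hard distributions} The lower bound of~\cite{DFGM} uses many elements of equal probability, together with a \emph{tail} of tiny elements that the first question must keep together. The count goes back to work of Duffus, Sands and Winkler~\cite{DSW} on fibers of the Boolean lattice. (Fibers are now known to be exponentially larger than $q(n)$; see~\cite{ADKY}.) Filmus and Mehalel used a tail and two adjacent probabilities to show, with numerical help, that $q(n)\ge1.236^{n-o(n)}$ for all $n$. Theorem~\ref{thm:binary} shows that the best base in such a bound is $\sqrt5-1=1.23606\ldots$.

We use the same two-level distributions, with $N$ elements outside the tail, but we treat all $N$ at once. A single $N$ forces about $(1+m(N))^{(d-1)/2}e^{nI_\beta(N/n)}$ questions, and a single question is useful for only about $\sqrt{1+m(N)}$ values of $N$. This explains the form of $\Lambda_d(n)$.

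\paragraph{The upper bound} As in~\cite{DFGM,FM}, we choose questions at random. The method of types loses a polynomial factor for each distinct probability, so we use it only to show that a hard distribution is close to a two-level one. For such a distribution we show that the elements outside the two levels gain more than they cost. The main step is a random procedure that distributes these elements and meets all divisibility constraints, while giving up only a bounded amount of their weight. The underlying tools, exponential tilting and the variational formula for mutual information, are standard in rate-distortion theory~\cite{CK}.

\paragraph{Paper organization} Section~\ref{sec:prelim} collects known facts, and Section~\ref{sec:two} studies $I_\beta$. The two bounds of Theorem~\ref{thm:main} are proved in Sections~\ref{sec:lower} and~\ref{sec:upper}. Section~\ref{sec:apps} computes $E_d$ and proves Theorem~\ref{thm:binary}. Section~\ref{sec:open} lists what remains open.

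\section{Preliminaries}\label{sec:prelim}

Throughout, $d$ is fixed and $n$ is large; small $n$ affect only the constants. We write $E=E_d(\beta)$ and $\Lambda=\Lambda_d(n)$, and $U\asymp V$ means $U=\Theta(V)$. The positive constants $c,C$ may change from line to line.

\subsection{Dividing questions}

A \emph{question} is an ordered partition $Q=(Q_0,\dots,Q_{d-1})$ of $X_n$, with empty parts allowed. Its \emph{type} is $\bn=(|Q_1|,\dots,|Q_{d-1}|)$, and $\binom n\bn$ is the number of questions of this type.

A distribution $\mu$ is \emph{$d$-adic} if each of its positive probabilities is $d^{-j}$ for an integer $j\ge1$. The exponents are the depths of the leaves of a full $d$-ary tree, so $j<n$, and there are at most $n^n$ such distributions. A question \emph{divides} $\mu$ if each of its parts has probability $1/d$. Let $\Div(\mu)$ be the set of these questions. Let $\rho(\mu)$ be the maximum, over all types, of the fraction of questions of that type which divide $\mu$.

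The next two lemmas are essentially from~\cite{DFGM,FM}.

\begin{lemma}\label{lem:prefix}
Let $w_1\ge\dots\ge w_l$ be integer powers of $d$, and let $g$ be a multiple of $w_1$ with $0\le g\le\sum_iw_i$. Then some initial segment of the sequence has sum $g$.
\end{lemma}
\begin{proof}
The difference between $g$ and a partial sum is always a multiple of the next term, so it cannot change sign without vanishing.
\end{proof}

\begin{lemma}\label{lem:reduction}
(i) The first question of an optimal strategy for a $d$-adic $\mu$ divides $\mu$.

(ii) Let $\pi$ be a distribution on $X_n$ which is not a point mass. There is a $d$-adic $\mu$ on $X_{n+d-2}$ such that every strategy that always divides the current conditional distribution of $\mu$ restricts to an optimal strategy for $\pi$.
\end{lemma}
\begin{proof}
(i) An optimal strategy attains the base-$d$ entropy, which forces each element $i$ of the support to have depth $\log_d(1/\mu_i)$. By Kraft's inequality, each answer to the first question then has probability at most $1/d$.

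(ii) Huffman's algorithm gives a full $d$-ary tree whose leaves are the support of $\pi$ and at most $d-2$ dummies. Let $\mu_i=d^{-\operatorname{depth}(i)}$ on these leaves. A dividing question multiplies the surviving probabilities by $d$, so $i$ is identified after exactly $\operatorname{depth}(i)$ questions.
\end{proof}

\subsection{Multinomial estimates}

If $Z$ is binomial and $\sigma^2=1+\operatorname{Var}Z$, then
\begin{equation}\label{eq:binomial}
 \Pr[Z=j]=O\bigl(\sigma^{-1}(1+|j-\mathbb EZ|/\sigma)^{-3}\bigr).
\end{equation}
Indeed, every point has probability $O(1/\sigma)$. If $\Delta=|j-\mathbb EZ|\ge4$, then by unimodality each integer between $j$ and $(j+\mathbb EZ)/2$ is at least as likely as $j$, and Chebyshev's inequality gives $\Pr[Z=j]\le8\sigma^2/\Delta^3$.

Consider a multinomial distribution with $A$ trials and $d$ cells whose probabilities are bounded away from $0$. By Stirling's formula, every outcome has probability $O(A^{-(d-1)/2})$, and an outcome at distance $\Delta=o(A)$ from the mean has probability at least
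\begin{equation}\label{eq:multinomial}
 cA^{-(d-1)/2}e^{-C\Delta^2/A}.
\end{equation}

\subsection{Tables}\label{sec:tables}

Suppose that $X_n$ is colored with $L$ colors. The \emph{table} $T$ of a question records the number $T_{lj}$ of elements of color $l$ in $Q_j$. Let $\mathcal I(T)$ be $n$ times the mutual information of the joint distribution $T/n$. This makes sense for tables with real entries too. We write $D(\cdot\|\cdot)$ for Kullback--Leibler divergence, and identify a number in $[0,1]$ with a Bernoulli distribution. We use three standard facts; see~\cite{CK}.
\begin{itemize}
\item Among the questions of the appropriate type, the fraction with a given integer table $T$ is at least $(n+1)^{-Ld}e^{-\mathcal I(T)}$.
\item $\mathcal I(T)=\min_P\sum_{i\in X_n}D(T^i\|P)$, where $T^i$ is the normalized row of the color of $i$.
\item Changing the entries by a total of $\Delta$ changes $\mathcal I(T)$ by $O((\Delta+L)\log n)$.
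\end{itemize}

\section{Two-level distributions}\label{sec:two}

Let $a,b\ge0$ with $0<x=a+b<1$, and let $y=a+db$. These numbers describe a \emph{profile} with $an$ elements of weight $1$, $bn$ elements of weight $d$, and $(1-x)n$ tail elements. For $r,z>0$ put
\[
 f(w)=\ln(1+rz^w),\qquad \alpha_w=\frac{rz^w}{1+rz^w},\qquad p=\frac r{1+r},
\]
\[
 \Phi(r,z)=\ln(1+r)+\gamma y\ln z-af(1)-bf(d).
\]
The function $f$ is strictly convex when $z\ne1$. For every $\alpha\in[0,1]$,
\begin{equation}\label{eq:tilt}
 D(\alpha\|p)=D(\alpha\|\alpha_w)+\alpha w\ln z-f(w)+\ln(1+r).
\end{equation}
Let $I$ be the minimum in the definition of $I_\beta(x)$. It depends only on $(a,b)$.

\begin{lemma}\label{lem:saddle}
The equations
\begin{equation}\label{eq:saddle}
 a\alpha_1+db\alpha_d=\gamma y,\qquad a\alpha_1+b\alpha_d=p
\end{equation}
have a unique solution $(r,z)$. It satisfies $z>1$ and depends smoothly on $(a,b)$, also when $a=0$ or $b=0$. Moreover, $I=\Phi(r,z)=\max_{z'}\Phi(r,z')$. If $a,b>0$, the minimum defining $I$ is attained only at $(\alpha_1,\alpha_d)$.
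\end{lemma}
\begin{proof}
The objective defining $I$ is the minimum over $p$ of
\[
 aD(\alpha\|p)+bD(\alpha'\|p)+(1-x)D(0\|p).
\]
Fix $p$, and write $u=\ln r$ and $\lambda=\ln z$. The function $\Phi$ is strictly concave in $\lambda$, and is maximal at the unique solution of the first equation in~\eqref{eq:saddle}. By~\eqref{eq:tilt}, the constrained minimum over $\alpha,\alpha'$ is $M(u):=\max_\lambda\Phi$. It is attained at $(\alpha_1,\alpha_d)$, uniquely if $a,b>0$. Since $x<1$ and $a\alpha+b\alpha'\ge\gamma y/d$, we have $M(u)\to\infty$ as $u\to\pm\infty$.

The critical points of $M$ correspond to the solutions of~\eqref{eq:saddle}. At a solution $z>1$, since otherwise $a\alpha_1+b\alpha_d\le xp<p$. Put $v=p(1-p)$, $v_1=a\alpha_1(1-\alpha_1)$ and $v_d=b\alpha_d(1-\alpha_d)$. The Hessian of $\Phi$ in $(u,\lambda)$ is
\[
 \mathcal H=\begin{pmatrix}v-v_1-v_d&-v_1-dv_d\\-v_1-dv_d&-v_1-d^2v_d\end{pmatrix}.
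\]
At a solution, $v-v_1-v_d=a\alpha_1^2+b\alpha_d^2-p^2>0$ by Cauchy--Schwarz. Hence $\Gamma:=-\det\mathcal H>0$ and $M''>0$ there. So $M$ has exactly one critical point, its minimum. Smoothness follows from the implicit function theorem.
\end{proof}

\begin{lemma}\label{lem:derivative}
Between consecutive breakpoints, let a dot denote $(d-1)\frac{\partial}{\partial x}$. Then
\begin{gather*}
 \dot I=f(d)-df(1),\qquad
 \Gamma\dot u=(d-1)(v_1\alpha_d+d^2v_d\alpha_1)>0,\\
 \Gamma\ddot I=d^2v(\alpha_d-\alpha_1)^2-(d-1)^2(v_1\alpha_d^2+d^2v_d\alpha_1^2).
\end{gather*}
\end{lemma}
\begin{proof}
Here $y$ is constant, $\dot a=d$ and $\dot b=-1$. The first formula holds because the gradient of $\Phi$ vanishes at $(r,z)$. Differentiating~\eqref{eq:saddle} gives $\mathcal H(\dot u,\dot\lambda)^T=\mathbf g$, where $\mathbf g=(d\alpha_1-\alpha_d,\ d\alpha_1-d\alpha_d)^T$. Cramer's rule gives $\dot u$. Finally,
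\[
 \ddot I=-\mathbf g^T\mathcal H^{-1}\mathbf g=\bigl[vg_2^2-v_1(g_1-g_2)^2-v_d(dg_1-g_2)^2\bigr]/\Gamma.\qedhere
\]
\end{proof}

We may also give the two levels the weights $1/d$ and $1$. This replaces $z$ by $z^d$ and $y$ by $y/d$, and preserves $r$ and $I$. In particular, the two descriptions of a breakpoint, with $a=0$ and with $b=0$, agree. Hence $I_\beta(x)$ and $p$ are continuous in $(\beta,x)\in[1,d]\times(0,1)$, and $I_1=I_d$. Taking $\alpha=\alpha'=\gamma$ gives
\begin{equation}\label{eq:phi}
 I_\beta(x)\le\phi(x):=h(\gamma x)-xh(\gamma)\le h(x).
\end{equation}
Since $\alpha_1<\alpha_d$, the first inequality is an equality exactly at breakpoints. It follows that $E_d$ is well defined, continuous and positive on $[1,d]$. The function $\phi$ is strictly concave. It is maximal when $\gamma x/(1-\gamma x)=(d-1)/d^{d/(d-1)}$, with value $\ln(1+(d-1)/d^{d/(d-1)})$. This $x$ is a breakpoint for exactly one $\beta\in[1,d)$, which proves the ``furthermore'' part of Theorem~\ref{thm:main}.

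Fix $0<\epsilon<1/4$ with $h(2\epsilon)<\frac12\min E_d$. Call a real number $N$ \emph{admissible} if $\epsilon\le N/n\le1-\epsilon$. The profiles of $x=N/n$ for admissible $N$ lie in a fixed compact set, so $r$, $z-1$ and $y$ are bounded away from $0$ and $\infty$. Put
\[
 J_N=nI_\beta(N/n),\qquad\sigma_N=\sqrt{1+m(N)},\qquad\theta_N=\frac{np}{d-1}.
\]
We have $a=d(x-y/d)/(d-1)$ and $b=(y-x)/(d-1)$, and $yn$ is a power of $d$. Together with the two lemmas, this gives, for admissible $N$ and $N'$,
\begin{equation}\label{eq:regular}
 \sigma_N^2\asymp1+n\min(a,b),\qquad|\theta_N-\theta_{N'}|\asymp|N-N'|,\qquad|J_N-J_{N'}|=O(|N-N'|).
\end{equation}
Between consecutive powers of $d$, the second derivative of $J_N$ is $O(1/n)$. Changing $n$ by $O(1)$ with $N$ fixed changes $(a,b)$ by $O(1/n)$, and so changes $J_N$ by $O(1)$.

By~\eqref{eq:phi}, the terms of $\Lambda$ with $N/n\notin[2\epsilon,1-2\epsilon]$ are exponentially negligible. Therefore $\Lambda_d(n+O(1))\asymp\Lambda_d(n)$, and
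\begin{equation}\label{eq:Lambda}
 \Lambda\asymp\sum_{\substack{N\text{ admissible}\\N\equiv1\ (\mathrm{mod}\ d-1)}}\sigma_N^{d-2}e^{J_N},
 \qquad ce^{nE}\le\Lambda\le n^{d/2}e^{nE}.
\end{equation}

\section{Lower bounding $\tilde q^{(d)}(n)$}\label{sec:lower}

By giving at most $d-2$ elements probability zero, we may assume that $n\equiv1\pmod{d-1}$. In this section $N$ ranges over the integers in the sum~\eqref{eq:Lambda}. For the profile of $x=N/n$, both $an\ge1$ and $bn$ are integers.

Start with $an$ elements of probability $1/(yn)$ and $bn$ elements of probability $d/(yn)$. Turn one of the former into a tail of $n-N+1$ elements, by repeatedly splitting an element into $d$ equal ones. Let $\nu_N$ be the resulting $d$-adic distribution, placed on $X_n$ by a uniformly random bijection.

\begin{lemma}\label{lem:dual}
Every question $Q$ satisfies $\sum_N\sigma_N^{d-2}e^{J_N}\Pr[Q\text{ divides }\nu_N]=O(1)$.
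\end{lemma}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Take a random set $\mathcal Q$ as in the definition of $\tilde q^{(d)}(n)$, independent of the $\nu_N$. By Lemma~\ref{lem:reduction}(i), the expected number of its questions dividing $\nu_N$ is at least $1/2$. Multiply by $\sigma_N^{d-2}e^{J_N}$ and sum over $N$. Lemma~\ref{lem:dual} and~\eqref{eq:Lambda} give $\mathbb E|\mathcal Q|=\Omega(\Lambda)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
All probabilities outside the tail are multiples of $1/(yn)$, the probability of the whole tail. So a dividing question keeps the tail in one part. By symmetry, it suffices to treat the event $\mathcal E_N$ that $Q$ divides $\nu_N$ and the tail lies in $Q_0$.

Label the elements outside the tail by their weights, $1$ or $d$. Give one designated tail element the label $1$, and the others the label $0$. This is a uniformly random labeling in which $(1,d,0)$ have frequencies $P=(a,b,1-x)$. On $\mathcal E_N$, all labels $0$ are in $Q_0$, and the labels in each part sum to $yn/d$. Writing $n_j=|Q_j|$, the number $b_j$ of labels $d$ in $Q_j$ satisfies
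\begin{equation}\label{eq:bj}
 n_j+(d-1)b_j=yn/d\qquad(j\ge1).
\end{equation}
Hence $Q$ determines the label counts in all parts. We may assume that these counts are feasible, and then $n_j\asymp n$ for all $j$.

By~\eqref{eq:saddle}, the following are distributions on labels:
\[
 P^+=\frac{(a\alpha_1,\ b\alpha_d,\ 0)}p,\qquad
 P^0=\frac{(a(1-\alpha_1),\ b(1-\alpha_d),\ 1-x)}{1-p}.
\]
Let $M_j$ be the probability that $n_j$ independent labels have the counts required in $Q_j$, where the labels are drawn from $P^0$ if $j=0$ and from $P^+$ otherwise. Let $M_*$ be the probability that $n$ independent labels drawn from $P$ have frequencies exactly $P$.

At a label $w\in\{1,d\}$ we have $P^0/P=(1+r)e^{-f(w)}$ and $P^+/P=(1+r)z^we^{-f(w)}$. At the label $0$ we have $P^0/P=1+r$. The labels outside $Q_0$ sum to $\gamma yn$, so the product of these ratios over all elements is $e^{n\Phi(r,z)}=e^{J_N}$. Therefore
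\[
 \Pr[\mathcal E_N]\le e^{-J_N}\,\frac{M_0}{M_*}\prod_{j\ge1}M_j.
\]
Stirling's formula gives $M_*\asymp1/(\sigma_N\sqrt n)$. Also $M_0=O(1/(\sigma_N\sqrt n))$. To see this, apply~\eqref{eq:binomial} first to the count of the rarer of the labels $1,d$, and then, conditionally, to the count of the label $0$.

For $j\ge1$, $M_j$ is a binomial probability with success parameter $\xi=b\alpha_d/p$ and variance $\asymp n\min(a,b)$. By~\eqref{eq:saddle}, $\theta_N(1+(d-1)\xi)=yn/d$. With~\eqref{eq:bj}, this gives
\[
 (d-1)|b_j-n_j\xi|=(1+(d-1)\xi)\,|n_j-\theta_N|\ge|n_j-\theta_N|.
\]
Applying~\eqref{eq:binomial} to each $M_j$, we conclude that
\begin{equation}\label{eq:term}
 \sigma_N^{d-2}e^{J_N}\Pr[\mathcal E_N]=O\bigl(\sigma_N^{-1}(1+|n_1-\theta_N|/\sigma_N)^{-3}\bigr).
\end{equation}

Let $N_0$ minimize $|n_1-\theta_N|$, and put $\sigma=\sigma_{N_0}$ and $l=|N-N_0|$. By~\eqref{eq:regular}, $|n_1-\theta_N|\ge\frac12|\theta_N-\theta_{N_0}|\ge cl$. Also $|\sigma_N^2-\sigma^2|\le l$. Thus~\eqref{eq:term} is $O(1/\sigma)$ for $l\le\sigma/2$, and $O((\sigma^2+l)/l^3)$ for $l>\sigma/2$. Each range contributes $O(1)$ to the sum.
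\end{proof}

\section{Upper bounding $q^{(d)}(n)$ and $\tilde q^{(d)}(n)$}\label{sec:upper}

We sample questions according to the following measure $\kappa$. For a question $Q$ of type $\bn$, let
\[
 \kappa(Q)=\frac{K(\bn)}{\binom n\bn},\qquad
 K(\bn)=\sum_N\frac{e^{J_N}}{\sigma_N}\Bigl(1+\frac{\|\bn-\theta_N\mathbf 1\|}{\sigma_N}\Bigr)^{-d},
\]
where $N$ ranges over the admissible integers. Summing over $\bn\in\mathbb Z^{d-1}$ shows that the total mass of $\kappa$ is $O(\Lambda)$. The term with the largest $J_N$ shows that $K(\bn)\ge n^{-O(1)}e^{nE}$ for every type.

A union bound over all $d$-adic distributions would cost a factor $n\log n$. The next definition avoids the logarithm.

\begin{definition}
An \emph{$s$-witness} for $\mu$ is a set of the form $\{Q\in\Div(\mu):Q_1,\dots,Q_{d-1}\subseteq S\}$, where $\mu$ takes at most two values on $S$ once at most $s$ elements are removed from $S$.
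\end{definition}

A witness is determined by $S$ and the values of $\mu$ on $S$. So there are $e^{O(n(1+s))}$ different $s$-witnesses, over all $\mu$.

The next two lemmas concern a sequence of $d$-adic distributions $\mu$ on $X_n$, where $n$ tends to infinity along some set of integers.

\begin{lemma}\label{lem:coarse}
Suppose that $\rho(\mu)\le e^{-nE+o(n)}$. Then for large $n$ there is $x\in[2\epsilon,1-2\epsilon]$ with $I_\beta(x)=E-o(1)$ such that, in terms of the profile of $x$, the distribution $\mu$ has $an+o(n)$ elements of probability $1/(yn)$ and $bn+o(n)$ elements of probability $d/(yn)$.
\end{lemma}

\begin{lemma}\label{lem:fine}
Suppose that the conclusion of Lemma~\ref{lem:coarse} holds. Then there are $c>0$ and a subsequence along which each $\mu$ has, for some $s$, an $s$-witness of $\kappa$-measure at least $c(1+s)$.
\end{lemma}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
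By Lemma~\ref{lem:reduction}(ii), and since $\Lambda_d(n+d-2)\asymp\Lambda_d(n)$, it suffices to supply dividing questions for $d$-adic distributions on $X_n$.

We claim that there is $c>0$ such that for large $n$, every $d$-adic $\mu$ has an $s$-witness of measure at least $c(1+s)$ for some $s$. If not, take a sequence of counterexamples with $c\to0$ and $n\to\infty$. If $\rho(\mu)\ge e^{-nE+\Omega(n)}$ along a subsequence, then $\Div(\mu)$ is an $n$-witness of exponentially large measure. Otherwise Lemmas~\ref{lem:coarse} and~\ref{lem:fine} apply. Both cases give a contradiction.

Sample $\lceil Cn\Lambda\rceil$ independent questions with probabilities proportional to $\kappa$. A witness of measure at least $c(1+s)$ is missed with probability $e^{-\Omega(Cn(1+s))}$. For large $C$, a union bound over $s$ and over these witnesses shows that some sample meets every $\Div(\mu)$. This proves the bound on $q^{(d)}(n)$.

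We turn to $\tilde q^{(d)}(n)$. Call $\mu$ \emph{hard} if $\rho(\mu)\le e^{-n(E-\eta)}$. By Lemma~\ref{lem:coarse}, there is a small constant $\eta>0$ such that for large $n$, every hard $\mu$ has at least $\epsilon n$ probabilities in the interval $[1/(dn),\,d/(\epsilon n)]$. Choosing $\lceil n^2e^{n(E-\eta)}\rceil$ random questions of each type shows that some set of $o(\Lambda)$ questions divides every $\mu$ which is not hard. Fix such a set.

In a strategy made of dividing questions, the conditional probability of an element is multiplied by $d$ at each node on its path. So it lies in the above interval at $O(1)$ nodes. Double counting shows that the whole tree has at most $H=O(1)$ nodes whose conditional distribution is hard. Add $H$ independent batches, each of $\lceil C\Lambda\rceil$ questions sampled according to $\kappa$. Build the strategy from the root, and use a fresh batch at each hard node. By the claim, $\kappa(\Div(\mu))\ge c$ for every $\mu$. So for large $C$, each batch fails with probability at most $1/(2H)$.
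\end{proof}

\subsection{Hard distributions are nearly two-level}

\begin{proof}[Proof of Lemma~\ref{lem:coarse}]
Let $\ell=\ln n$. Call an element $i$ \emph{large} if $\mu_i>\ell/n$, \emph{small} if $\mu_i<1/(\ell n)$, and \emph{medium} otherwise. There are at most $n/\ell$ large elements, and the small elements have total probability $\tau\le1/\ell$. Let $xn$ be the number of elements that are not small.

Put the small elements in $Q_0$. Put the large elements, heaviest first, in $Q_1$ until its probability is $1/d$, then in $Q_2$, and so on up to $Q_{d-1}$. By Lemma~\ref{lem:prefix}, no part overflows. Let $g_j$ be the probability still missing from $Q_j$, and let $g=\sum_{j\ge1}g_j$. If $g=0$, then a question with $o(n)$ elements outside $Q_0$ divides $\mu$, so $\rho(\mu)\ge e^{-o(n)}$, contrary to assumption. Hence $g>0$, all large elements have been placed, and the medium elements have total probability $g+1/d-\tau$.

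\paragraph{Fractional assignments.} Suppose that we attach to each medium $i$ a number $\alpha(i)\in[0,1]$, depending only on $\mu_i$, such that $\sum_i\alpha(i)\mu_i=g$. We claim that for every $p\in(0,1)$,
\begin{equation}\label{eq:cost}
 \mathcal C:=\sum_{i\text{ medium}}D(\alpha(i)\|p)+(1-x)nD(0\|p)\ge nE-o(n).
\end{equation}
Color the large elements by their parts, the medium elements by their probabilities, and the small elements with one more color. This uses $O(\log\ell)$ colors. Form a real table $T$ by sending a fraction $\alpha(i)g_j/g$ of each medium $i$ to $Q_j$ for $j\ge1$, and the rest to $Q_0$. Let $P$ be the mixture of $(1-p,pg_1/g,\dots,pg_{d-1}/g)$ and the uniform distribution, with weights $1-1/\ell$ and $1/\ell$. Using $P$ in the variational formula gives
\[
 \mathcal I(T)\le\mathcal C+O(n/\ell)+(n/\ell)\ln(d\ell)=\mathcal C+o(n).
\]

Now round down the entries of $T$ with $j\ge1$, moving the excess to $Q_0$. Each $Q_j$ loses probability at most $2\ell/n$. Move medium elements from $Q_0$ to $Q_j$ until the medium elements of $Q_j$ have probability at least $g_j$. There are enough of them, since $Q_0$ holds medium probability at least $1/d-\tau$. The number $g_j$ is a multiple of every medium probability. So by Lemma~\ref{lem:prefix}, we can return the lightest medium elements of $Q_j$ to $Q_0$ and leave exactly $g_j$. Only $O(\ell^2)$ elements have moved, and every question with the resulting table divides $\mu$. By Section~\ref{sec:tables}, $\rho(\mu)\ge e^{-\mathcal C-o(n)}$, which proves~\eqref{eq:cost}.

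\paragraph{Choosing the assignment.} Let $\bar\alpha=g/(g+1/d-\tau)$. The constant assignment $\bar\alpha$, with $p=x\bar\alpha$, has $\mathcal C\le nh(x)$. So $x\in[2\epsilon,1-2\epsilon]$ by~\eqref{eq:cost}. Let $(r,z_*)$ solve~\eqref{eq:saddle} for the profile of $x$, and put $w_i=yn\mu_i$.

If $\bar\alpha\le r/(1+r)$, then the constant assignment with $p=\bar\alpha$ has
\[
 \mathcal C\le(1-x)n\ln(1+r)=n\Phi(r,1)\le nI_\beta(x)-\Omega(n),
\]
contradicting~\eqref{eq:cost}. So $\bar\alpha>r/(1+r)$, and there is $z>1$ for which $\alpha(i)=\alpha_{w_i}$, computed from $(r,z)$, is a valid assignment. Take $p=r/(1+r)$, and expand $\mathcal C$ by~\eqref{eq:tilt}. For each large $i$, add the nonnegative quantity $w_i\ln z-f(w_i)+\ln(1+r)$. This gives
\[
 \mathcal C\le n\ln(1+r)+\gamma yn\ln z-\sum_{i\text{ not small}}f(w_i).
\]
Let $\hat f$ be the affine function which agrees with $f$ at $1$ and $d$. Its slope is at most $\ln z$. There are $(a+b)n$ elements that are not small, and their total weight is $(1-\tau)yn$. Hence
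\begin{equation}\label{eq:stability}
 \mathcal C\le n\Phi(r,z)+\tau yn\ln z-\sum_{i\text{ not small}}(f-\hat f)(w_i).
\end{equation}
Every term of the sum is nonnegative, because $f$ is convex and no power of $d$ lies strictly between $1$ and $d$.

Since $f(w)\ge\ln r+w\ln z$, we have $\Phi(r,z)\le O(1)-(y/d)\ln z$. As $\mathcal C\ge0$, it follows that $z=O(1)$, and the middle term of~\eqref{eq:stability} is $o(n)$. Now compare~\eqref{eq:cost} with~\eqref{eq:stability}, using $\Phi(r,z)\le I_\beta(x)\le E$. We find that $I_\beta(x)=E-o(1)$, that the sum in~\eqref{eq:stability} is $o(n)$, and, by strict concavity of $\Phi$ in $\ln z$, that $z=z_*+o(1)$.

In particular, $z$ is bounded away from $1$. Strict convexity then gives $(f-\hat f)(w)\ge c(1+w)$ for all powers $w$ of $d$ other than $1$ and $d$. So the elements of weights $1$ and $d$ number $xn-o(n)$, and have total weight $yn-o(n)$. Solving these two linear equations gives the stated counts.
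\end{proof}

\subsection{Counting up to a constant factor}

\begin{proof}[Proof of Lemma~\ref{lem:fine}]
Pass to a subsequence along which $\beta,x,y,a,b$ converge. The constants below may depend on the limit. By continuity, the limiting $x$ maximizes the limiting function $I_\beta$.

\paragraph{Choosing the two levels.} At least one of the two levels has positive limiting density. Call its elements \emph{main}, and rescale all probabilities to weights $w_i$ so that the main elements have weight $1$. Let $\psi(w)=f(w)-wf(1)$, computed from the limiting $(r,z)$ in this normalization. This function is strictly convex and vanishes at $1$.

By Lemma~\ref{lem:derivative}, the derivative of $I_\beta$ has the sign of $\psi(d)$ when the two weights are $\{1,d\}$, and the sign of $-\psi(1/d)$ when they are $\{1/d,1\}$. If the limiting $x$ is not a breakpoint, let $w'$ be the weight of the second level; then $\psi(w')=0$. If it is a breakpoint, the one-sided derivatives give $\psi(d)\ge0$ and $\psi(1/d)\ge0$; let $w'\in\{d,1/d\}$ give the smaller value. In both cases, strict convexity implies $\psi(1/w')>0$ and $\psi(w'^2)>0$. These two inequalities persist for $(r,z)$ near the limit. By convexity, for all such $(r,z)$,
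\begin{equation}\label{eq:gain}
 f(w)\ge wf(1)+c(1+w)\qquad\text{for every power $w$ of $d$ other than $1$ and $w'$.}
\end{equation}

Let $A$ be the number of main elements, and $A'$ the number of elements of weight $w'$. Call all other elements \emph{strays}, and let $t$ be their total weight. Then $A\asymp n$ and $t=o(n)$. The total weight $W=A+t+A'w'$ is a power of $d$.

We compare $\mu$ with the profile that has $A+t$ elements of weight $1$ and $A'$ elements of weight $w'$. This is the profile of the real number $N=A+t+A'$, and $N/n$ tends to the limiting $x$. From now on $(r,z)$ belongs to this profile, so~\eqref{eq:gain} holds for large $n$. Put $r'=r/(d-1)$ and $\sigma=\sigma_N\asymp\sqrt{1+A'}$. Lemma~\ref{lem:saddle} reads
\begin{gather}
 \frac Wd=\frac{(A+t)\alpha_1+A'w'\alpha_{w'}}{d-1},\qquad
 \theta_N=\frac{(A+t)\alpha_1+A'\alpha_{w'}}{d-1},\label{eq:means}\\
 J_N=n\ln(1+r)+\gamma W\ln z-(A+t)f(1)-A'f(w').\label{eq:JN}
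\end{gather}
We also have, for every type $\bn$,
\begin{equation}\label{eq:K}
 K(\bn)\ge c\,e^{J_N}\bigl(1+\|\bn-\theta_N\mathbf 1\|/\sigma\bigr)^{-d}.
\end{equation}
If $\sigma\le4$, this follows from the term of the integer nearest to $N$. Otherwise the interval $[N-\sigma,N+\sigma]$ contains no power of $d$, and for $N'$ in it we have $\sigma_{N'}\asymp\sigma$ and $\theta_{N'}=\theta_N+O(\sigma)$. On the half of the interval toward which the derivative of $J$ at $N$ points, $J_{N'}\ge J_N-O(\sigma^2/n)=J_N-O(1)$. Summing over the $\Omega(\sigma)$ integers in this half gives~\eqref{eq:K}.

\paragraph{Placing the other elements.} List the non-main elements of positive weight in nonincreasing order of weight. Those of weight less than $1$ have integer total weight. Let $R=\lceil4(d-1)(1+r')/r'\rceil=O(1)$. If that total is at least $R$, let the \emph{reserve} be the final segment of the list with weight exactly $R$, which exists by Lemma~\ref{lem:prefix}. Otherwise let the reserve consist of all listed elements of weight less than $1$. Run the following procedure.
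\begin{enumerate}
\item Treat each listed element $i$ outside the reserve independently. Send it to each of $Q_1,\dots,Q_{d-1}$ with probability $r'z^{w_i}/(1+rz^{w_i})=\alpha_{w_i}/(d-1)$, and otherwise to $Q_0$.
\item While some $Q_j$ with $j\ge1$ has non-integer weight, take the least such $j$ and the next element $i$ of the reserve. Send it to $Q_j$ with probability $r'z^{w_i}/(1+r'z^{w_i})$, and otherwise to $Q_0$. The procedure \emph{fails} if there is no next element.
\item Send all remaining non-main elements to $Q_0$.
\end{enumerate}

If the reserve has weight less than $R$, then step~2 has nothing to do. In any case, by Lemma~\ref{lem:prefix} the weight of $Q_j$ cannot jump over an integer in step~2. So this step adds total weight less than $d-1$ to $Q_1,\dots,Q_{d-1}$. Each iteration adds, in conditional expectation, at least $r'/(1+r')$ times the weight that it consumes. The expected consumed weight is therefore at most $R/4$, and the procedure fails with probability at most $1/4$.

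Call an outcome $\chi$ \emph{good} if the procedure does not fail and each $Q_j$ with $j\ge1$ receives $A'\alpha_{w'}/(d-1)\pm C\sigma$ elements of weight $w'$. The reserve contains $O(1)$ such elements. By Chebyshev's inequality, for large $C$ the outcome is good with probability at least $1/2$.

Let $s=s(\chi)$ be the number of strays treated in steps~1 and~2. They are the first $s$ strays in the list. Let $\val(\chi)=\prod_ir'z^{w_i}$, where the product is over the elements that $\chi$ places outside $Q_0$. A good outcome determines the run of the procedure, so
\[
 \val(\chi)=\Pr[\chi]\prod_{i\text{ in step 1}}e^{f(w_i)}\prod_{i\text{ in step 2}}(1+r'z^{w_i}).
\]
Step~1 treats all but $O(1)$ of the non-main weight, and each factor of the last product is at least $1+r'$. By~\eqref{eq:gain},
\begin{equation}\label{eq:val}
 \val(\chi)\ge c\Pr[\chi]\exp\bigl(A'f(w')+tf(1)+c(t+s)\bigr).
\end{equation}

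\paragraph{Placing the main elements.} Fix a good $\chi$. For $j\ge1$, the part $Q_j$ needs an integer number $A_j$ of main elements in order to reach weight $W/d$. By~\eqref{eq:means},
\[
 A_j=\frac{A\alpha_1}{d-1}+O(\sigma+t).
\]
Let $Z$ be the number of ways to choose these elements, sending the other main elements to $Q_0$. Each choice gives a question dividing $\mu$. Since $(\sigma+t)^2/n=O(1)+o(t)$, the estimate~\eqref{eq:multinomial} gives
\begin{equation}\label{eq:Z}
 Z\,(r'z)^{\sum_jA_j}\ge c\,n^{-(d-1)/2}e^{Af(1)-o(t)}.
\end{equation}
All these questions have the same type $\bn$, and $\|\bn-\theta_N\mathbf 1\|=O(\sigma+t+s)$ by~\eqref{eq:means}. The quantity $\binom n\bn r'^{\,n-|Q_0|}(1+r)^{-n}$ is a multinomial probability, so it is $O(n^{-(d-1)/2})$. Moreover, $r'^{\,n-|Q_0|}z^{\gamma W}=\val(\chi)(r'z)^{\sum_jA_j}$. By~\eqref{eq:K}, each of the $Z$ questions has measure at least
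\[
 c\,(1+t+s)^{-d}\,e^{J_N}\,n^{(d-1)/2}(1+r)^{-n}z^{-\gamma W}\val(\chi)\,(r'z)^{\sum_jA_j}.
\]
Multiply by $Z$, and use~\eqref{eq:JN}, \eqref{eq:val} and~\eqref{eq:Z}. The dividing questions that extend $\chi$ have total measure at least
\[
 c\,(1+t+s)^{-d}e^{c(t+s)-o(t)}\Pr[\chi]\ge c\,(1+s)^3\Pr[\chi].
\]

Since $\sum_{s\ge0}(1+s)^{-2}<2$, for some $s$ the good outcomes with $s(\chi)=s$ have total probability at least $1/(4(1+s)^2)$. Let $S$ consist of the elements of weights $1$ and $w'$ together with the first $s$ strays. The $s$-witness defined by $S$ contains the dividing extensions of all these outcomes, so its measure is at least $c(1+s)$.
\end{proof}

\section{Applications of Theorem~\ref{thm:main}}\label{sec:apps}

\subsection{Computing $E_d(\beta)$}

The maximum of $I_\beta$ is attained at a breakpoint, where $I_\beta=\phi$, or at a zero of $I_\beta'$. The next lemma finds the zeros from an elementary function of one variable. Let
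\[
 r(t)=\frac{1-t}{(1+t+\dots+t^{d-1})^{1/(d-1)}},\qquad
 \Psi_y(t)=\ln(1+r(t))+\frac yd\ln(t+t^2+\dots+t^d).
\]

\begin{lemma}\label{lem:curve}
Let $y$ be a breakpoint. The zeros of $I_\beta'$ on $[y/d,y]\cap(0,1)$, with one-sided derivatives at the ends, correspond bijectively to the zeros $t$ of $\Psi_y'$ on $[1/d,\,d^{-1/d}]$. At corresponding points, $I_\beta(x)=\Psi_y(t)$, $\alpha_1=1-t$ and $\alpha_d=1-t^d$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:derivative}, $I_\beta'=0$ exactly when $1+rz^d=(1+rz)^d$. Parametrize this curve by $t=1/(1+rz)\in(0,1)$. Then $r=r(t)$, $z^{d-1}=(t+\dots+t^d)/t^d>1$, $\alpha_1=1-t$ and $\alpha_d=1-t^d$. Along the curve, $\Phi=\Psi_y(t)$ for every $(a,b)$ with $a+db=y$.

The first equation in~\eqref{eq:saddle} has a solution $a,b\ge0$ exactly when $\alpha_1\le\gamma\le\alpha_d$, that is, when $t\in[1/d,d^{-1/d}]$. The solution is unique. For it we have $\partial_z\Phi=0$, and so $\Psi_y'(t)=\frac{dr}{dt}\,\partial_r\Phi$. Since $\frac{dr}{dt}<0$, the second equation in~\eqref{eq:saddle} holds exactly when $\Psi_y'(t)=0$. That equation forces $a+b<1$, because $\alpha_1,\alpha_d>p$.
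\end{proof}

\subsection{Yes/No questions}

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
Let $d=2$, so that $\Lambda=\sum_Ne^{nI_\beta(N/n)}$.

\paragraph{The shape of $I_\beta$.} At a zero of $I_\beta'$, Lemma~\ref{lem:curve} gives $v_1=a\alpha_1t$ and $v_2=b\alpha_2t^2$. Using $(1+t)^2\ge4t$ and $a\alpha_1+b\alpha_2=p$, we get
\[
 v_1\alpha_2^2+4v_2\alpha_1^2\ge4t^2(1-t)^2p>4t^2(1-t)^2p(1-p)=4v(\alpha_2-\alpha_1)^2.
\]
So $I_\beta''<0$ there, by Lemma~\ref{lem:derivative}. By compactness, there is $c>0$ such that $I_\beta''\le-c$ whenever $|I_\beta'|\le c$, uniformly in $\beta$ and in $x\in[\epsilon,1-\epsilon]$.

At a breakpoint $x$, give the single level weight $1$. Then $rz=1$ and $r=x/(2-x)$. The left and right derivatives are
\begin{equation}\label{eq:sides}
 f(2)-2f(1)=-\ln(2x),\qquad f(1)-2f(1/2)=\ln2-2\ln(1+\sqrt r).
\end{equation}
Their difference is $\ln\frac{(1+\sqrt r)^2(1+r)}{8r}\ge0$, so $I_\beta'$ jumps only downward.

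Suppose that $x^*\in[\epsilon,1-\epsilon]$ has left derivative $\delta_-\ge0$ and right derivative $-\delta_+\le0$. By the last two paragraphs, throughout $[\epsilon,1-\epsilon]$ we have
\[
 \mp I_\beta'(x^*\pm\xi)\ge\min\{c,\ \delta_\pm+c\xi\}\qquad(\xi>0).
\]
Hence $x^*$ is the maximizer, and $E-I_\beta(x^*\pm\xi)=\Omega(\delta_\pm\xi+\xi^2)$. Since $I_\beta''$ is bounded, the matching upper bound holds up to the next breakpoint. If $x^*$ is a breakpoint, this covers an interval of length $\Omega(1)$ on each side. If it is not, then $\delta_\pm=0$, and it covers such an interval on at least one side. Summing over $N$ gives
\begin{equation}\label{eq:laplace}
 \Lambda\asymp e^{nE}\bigl(\min\{\sqrt n,1/\delta_-\}+\min\{\sqrt n,1/\delta_+\}\bigr).
\end{equation}

\paragraph{Locating the maximum.} Both expressions in~\eqref{eq:sides} are decreasing in $x$. The first has a simple zero at $x=1/2$, and the second at $x=1-1/\sqrt2=1/(2\beta_0)$.

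If $1\le\beta\le\beta_0$, take $x^*=1/(2\beta)$. Then $\delta_-\asymp\beta-1$ and $\delta_+\asymp\beta_0-\beta$, and $E=\phi(x^*)=\ln B(\beta)$.

If $\beta_0<\beta<2$, let $y=1/\beta$. Then $I_\beta'$ is positive at the left end of $[y/2,y]$ and negative at the right end. Take $x^*$ to be a zero in between, so that $\delta_\pm=0$. Here
\[
 \Psi_y(t)=\ln\frac2{1+t}+\frac y2\ln(t+t^2)
\]
is strictly concave in $\ln t$, with its maximum at $t=1/(2\beta-2)$. By Lemma~\ref{lem:curve}, $E=\Psi_y(1/(2\beta-2))=\ln B(\beta)$. In both cases, \eqref{eq:laplace} gives $\Lambda\asymp F(n)B(\beta)^n$.

\paragraph{The uniform bounds.} By Section~\ref{sec:two}, $B(\beta)\le1.25$, with equality only at $\beta=1.25$. Near this point $F(n)=O(1)$. Hence $q(n)=O(n\cdot1.25^n)$.

Let $t_0=(\sqrt5-1)/2$, so that $t_0+t_0^2=1$. For $\beta\in[\beta_0,2]$ we have $E\ge\Psi_{1/\beta}(t_0)=\ln(\sqrt5-1)$, with equality only at $\beta=(5+\sqrt5)/4$. On $[1,\beta_0]$, concavity of $\phi$ and $E_2(1)=E_2(2)$ give $E\ge\min\{E_2(2),E_2(\beta_0)\}>\ln(\sqrt5-1)$. Hence $q(n)=\Omega(\sqrt n\,(\sqrt5-1)^n)$.
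\end{proof}

\section{Open questions}\label{sec:open}

\begin{question}
What is the order of $q^{(d)}(n)/\Lambda_d(n)$?
\end{question}
\begin{description}
\item[Notes] We show only that it lies between $\Omega(1)$ and $O(n)$. For $d=2$ and $n=5\cdot2^k$, the lower bound argument of~\cite{DFGM} turns an optimal set into a Tur\'an system: a family of $(n/5)$-sets, one of which lies inside each $(2n/5-1)$-set. The counting bound for such systems is $\Theta(1.25^n)$, and random covering loses a factor $O(n)$. Improving our upper bound would therefore improve on the random covering bound for these systems. See~\cite{LP} for upper bounds on Tur\'an systems.
\end{description}

\begin{question}
How does $q^{(d)}(n)$ behave when $d$ grows with $n$?
\end{question}
\begin{description}
\item[Notes] The upper bound of~\cite{FM} holds for all $d=o(n/\log^2n)$. Our constants come from compactness arguments for fixed $d$, and we have not tracked their dependence on $d$.
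\end{description}

\begin{thebibliography}{ADKY26}

\bibitem[ADKY26]{ADKY}
A.~Andoni, J.~Dallant, L.~Kozma and H.~Yu.
Optimal chain density, entropy, and space-time tradeoffs for the TSP.
arXiv:2607.11311, 2026.

\bibitem[CK11]{CK}
I.~Csisz\'ar and J.~K\"orner.
\emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}.
Second edition, Cambridge University Press, 2011.

\bibitem[DFGM17]{DFGM}
Y.~Dagan, Y.~Filmus, A.~Gabizon and S.~Moran.
Twenty (simple) questions.
In \emph{Proceedings of STOC}, 2017. arXiv:1611.01655.

\bibitem[DSW90]{DSW}
D.~Duffus, B.~Sands and P.~Winkler.
Maximal chains and antichains in Boolean lattices.
\emph{SIAM Journal on Discrete Mathematics}, 3(2):197--205, 1990.

\bibitem[FM24]{FM}
Y.~Filmus and I.~Mehalel.
Optimal sets of questions for Twenty Questions.
\emph{SIAM Journal on Discrete Mathematics}, 38(1):412--452, 2024. arXiv:2106.01737.

\bibitem[Huf52]{Huffman}
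D.~A.~Huffman.
A method for the construction of minimum-redundancy codes.
\emph{Proceedings of the IRE}, 40(9):1098--1101, 1952.

\bibitem[LP25]{LP}
X.~Liu and O.~Pikhurko.
A note on the minimum size of Tur\'an systems.
arXiv:2501.15457, 2025.

\end{thebibliography}

\end{document}
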